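\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Scaf}{\textnormal{\textsc{SCAFFOLD}}}
\newcommand{\FedAvg}{\textnormal{\textsc{FedAvg}}}

\title{Deriving the Stationary Bias of SCAFFOLD and FedAvg\\ from One Telescoping Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant step size $\gamma$, the global model in federated learning fluctuates around a point that is generally not the minimizer, and part of this offset survives as the client count $N$ grows. Tang and Peng computed that part for \Scaf{} and \FedAvg{}, with a remainder $O(\gamma^2/N+\gamma^3)$ uniform in $N$. Their proof imports sixth-moment bounds and then estimates moments of orders one through four. Is this hierarchy necessary? We give a short, self-contained proof without it. The running average of the local models is a perturbation of gradient descent on the original objective. One telescoping identity compares the two, and using it twice yields the expansion. Under the same assumptions, the proof also gives the explicit step-size range $\gamma\le1/(6HL)$ and the remainder $K(H\gamma^2/N+H^3\gamma^3)$, where $H$ is the local-step count, $L$ is the smoothness constant, and $K$ is independent of $N$, $H$, and the dimension.
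\end{abstract}

\section{Introduction}
\label{sec:introduction}

In federated learning, $N$ clients each take $H$ stochastic-gradient steps of size $\gamma$, after which a server averages their models. \FedAvg{} \cite{mcmahan} simply repeats this procedure. \Scaf{} \cite{karimireddy} also adds to each client's gradient a control vector, refreshed once per round.

For a nonquadratic objective, the stationary mean of the global model is generally displaced from the minimizer, even if all clients share that objective. Mangold et al.\ \cite{mangoldS,mangoldF} found the term of order $\gamma/N$ in this bias. Tang and Peng \cite{TP} then proved, for $\mathcal A\in\{\Scaf,\FedAvg\}$ in dimension $d$, that
\begin{equation}
\label{eq:intro}
b^{\mathcal A}_{\gamma,N,H}
=\frac{\gamma}{N}B_{11}+\gamma^2B_{20}^{\mathcal A}(H)
+O_{H,d}\Bigl(\frac{\gamma^2}{N}+\gamma^3\Bigr),
\end{equation}
with explicit coefficients.

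The difficulty in Equation~\eqref{eq:intro} is the remainder. For fixed $N$, the model fluctuates on the scale $\sqrt\gamma$, so bounding cubic Taylor terms in absolute value gives only $\gamma^{3/2}$. The proof in \cite{TP} recovers the missing cancellation moment by moment, starting from the linearized dynamics. We instead compare the algorithm with gradient descent on the objective itself. The comparison error is then small without any moment estimate.

This paper contributes the following.
\begin{itemize}
\item \textbf{A proof without a moment hierarchy.}
We prove Equation~\eqref{eq:intro} for both algorithms from three short lemmas, using the chain rule, Taylor's theorem, and geometric sums. No estimate is imported.
\item \textbf{Explicit parameter dependence.}
The same proof gives an explicit step-size threshold and a remainder that is polynomial in $H$ and has no separate dependence on $d$.
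\end{itemize}

\paragraph{Significance and scope.}
The expansion and its coefficients are due to Tang and Peng, and we keep their assumptions unchanged. In particular, the noise laws may be asymmetric and client-specific, and their covariance need not commute with the Hessian. Our tools are also known. What is new is their combination into a short proof that resolves both small parameters, $\gamma$ and $1/N$.

\section{Related work}
\label{sec:related}

\paragraph{Stationary bias in federated optimization.}
Dieuleveut, Durmus, and Bach \cite{dieuleveut} expanded the bias of constant-step SGD under its invariant law, and \cite{mangoldS,mangoldF} carried this approach to \Scaf{} and \FedAvg{}. The leading covariance of the controls is in \cite[Lemma~5.1]{mangoldS}. Table~\ref{tab:comparison} compares our argument with that of \cite{TP}. We retain two elementary identities used there: the expected gradients sum to zero over a stationary round, and a refreshed control is minus an average of centered stochastic gradients.

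\begin{table}[htbp]
\centering\small
\caption{Ingredients and conclusions of the two proofs of Equation~\eqref{eq:intro}.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}p{0.22\linewidth}XX@{}}
\toprule
 & Tang and Peng \cite[Appendix~A]{TP} & This paper\\
\midrule
Imported estimates & Moments up to order six of models and controls & None\\
Reference dynamics & Chain linearized at the minimizer & Gradient descent on $f$\\
Global model & Coarse second and first moments, then fourth, signed third, and sharp second moments & One telescoping identity, used twice, and a chain-rule bound\\
Local models & Second, signed third, and fourth moments & An almost-sure bound and one covariance\\
Noise--nonlinearity correlation & Replacement of each of the $NH$ noise vectors & Does not arise\\
Step-size threshold & Implicit & $1/(6HL)$\\
Remainder & $O_{H,d}(\gamma^2/N+\gamma^3)$ & $K(H\gamma^2/N+H^3\gamma^3)$\\
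\bottomrule
\end{tabularx}
\end{table}

A later paper of Tang and Peng \cite{TP2} studies long-run covariance by means of a linear reference process. It already uses almost-sure bounds on the iterates and a Taylor expansion about the within-round client mean, as our Lemma~\ref{lem:dispersion} does. Its Proposition~5.2 extends Equation~\eqref{eq:intro} to a control update with an adjustable gain; Remark~\ref{rem:gain} recovers that expansion. We have not examined the proof of that proposition, so Table~\ref{tab:comparison} concerns \cite{TP} only.

\paragraph{Averaged iterates and weak-error expansions.}
Tracking the client average between communications is the virtual-sequence device of Stich \cite{stich}. Telescoping a test function along reference dynamics is the classical weak-error method of Talay and Tubaro \cite{talay}; see \cite{feng} for a uniform-in-time version for SGD. The closest precedent is the work of Allmeier and Gast \cite{allmeier}. They telescope along the deterministic recursion, use the decay of its derivatives, and reuse a first-order bound to reach second order. Lemmas~\ref{lem:derivatives} and~\ref{lem:observables} follow that plan. Their theorem leaves an error of order $\gamma^2$, which would contain the coefficient sought here, so we prove the two-parameter version directly.

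\section{Setting and preliminaries}
\label{sec:setting}

The model is that of \cite[Section~3]{TP}, with $N\ge2$ clients, $H\ge2$ local steps, and full participation. Vectors carry the Euclidean norm, and multilinear maps carry the operator norm.

\subsection{Objective and stochastic-gradient model}

The common objective $f\in C^5(\R^d)$ satisfies, for all $y$,
\[
\mu I\preceq\nabla^2f(y)\preceq LI,\qquad
\|\nabla^jf(y)\|\le K_f\quad(j=3,4,5),
\]
where $\mu>0$. Its minimizer is placed at the origin. The noise vectors $\eps_{t,c,h}$, indexed by round $t$, client $c$, and local step $0\le h<H$, are mutually independent, and those of a given round are independent of the state at its start. Their laws may depend on $N$ and $c$, but not on $t$, $h$, or $\gamma$, and
\[
\E[\eps_{t,c,h}]=0,\qquad
\E[\eps_{t,c,h}\eps_{t,c,h}^\top]=C,\qquad
\|\eps_{t,c,h}\|\le K_\eps\quad\text{almost surely}.
\]
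Put $g=\nabla f$, $A=Dg(0)$, and $T=D^2g(0)=\nabla^3f(0)$. The matrix $S_C=\int_0^\infty e^{-uA}Ce^{-uA}\,du\succeq0$ is the unique solution of
\begin{equation}
\label{eq:lyapunov}
AS_C+S_CA=C.
\end{equation}
A symmetric bilinear map $Q$, such as $T$, acts on symmetric matrices by linear extension of $Q[vv^\top]=Q[v,v]$. Hence $\|Q[M]\|\le\|Q\|\tr M$ whenever $M\succeq0$. Note that $\tr C\le K_\eps^2$.

\subsection{SCAFFOLD and matched FedAvg updates}

We omit the round index when possible, and mark the next and previous rounds by $+$ and $-$. The \Scaf{} state consists of the global model $x$ and controls $\xi_1,\dots,\xi_N$ with $\sum_c\xi_c=0$. One round is
\begin{gather}
\theta_{c,0}=x,\qquad
\theta_{c,h+1}=\theta_{c,h}-\gamma\bigl(g(\theta_{c,h})+\xi_c+\eps_{c,h}\bigr)
\quad(0\le h<H),
\label{eq:local}\\
x^+=\frac1N\sum_c\theta_{c,H},\qquad
\xi_c^+=\xi_c+\frac{\theta_{c,H}-x^+}{\gamma H}.
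\label{eq:server}
\end{gather}
Matched \FedAvg{} has the same local and server updates, with all controls held at zero.

\subsection{Stationary mean bias}

Throughout,
\begin{equation}
\label{eq:step}
0<\gamma\le\gamma_0:=\frac1{6HL}.
\end{equation}
The bias $b^{\mathcal A}_{\gamma,N,H}$ is the mean of $x$ under the invariant law of algorithm $\mathcal A$. Each chain has a unique invariant law with finite second moment when $\gamma\le1/(2L)$ and $\gamma H(L+\mu)\le1$; see \cite[Theorem~4.2]{mangoldS} and \cite[Proposition~3]{mangoldF}. This fact serves only to define the bias. Our proof applies to any invariant law and assumes no integrability.

\section{Main results}
\label{sec:main}

In this section, $K$ depends only on $\mu$, $L$, $K_f$, and $K_\eps$. Appendices~\ref{app:scaf} and~\ref{app:fa} contain the complete proofs.

\subsection{The SCAFFOLD expansion}

\begin{theorem}[Stationary bias of SCAFFOLD]
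\label{thm:scaf}
In the setting of Section~\ref{sec:setting}, for all $N,H\ge2$ and $0<\gamma\le1/(6HL)$,
\[
b^{\Scaf}_{\gamma,N,H}
=-\frac{\gamma}{2N}A^{-1}T[S_C]
-\gamma^2\frac{(H-1)(5H-1)}{12H}A^{-1}T[C]+R^{\Scaf}_{\gamma,N,H},
\]
where $\|R^{\Scaf}_{\gamma,N,H}\|\le K(H\gamma^2/N+H^3\gamma^3)$.
\end{theorem}

The remainder is at most $KH^3(\gamma^2/N+\gamma^3)$, so this statement contains \cite[Theorem~4.1]{TP}.

\subsection{The matched FedAvg expansion}

\begin{theorem}[Stationary bias of matched FedAvg]
\label{thm:fa}
Under the same conditions,
\[
b^{\FedAvg}_{\gamma,N,H}
=-\frac{\gamma}{2N}A^{-1}T[S_C]
-\gamma^2\frac{H-1}{4}A^{-1}T[C]+R^{\FedAvg}_{\gamma,N,H},
\]
where $\|R^{\FedAvg}_{\gamma,N,H}\|\le K(H\gamma^2/N+H^3\gamma^3)$.
\end{theorem}

\subsection{The contribution of the controls}

\begin{corollary}[Matched difference]
\label{cor:difference}
Under the same conditions,
\[
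\Bigl\|b^{\Scaf}_{\gamma,N,H}-b^{\FedAvg}_{\gamma,N,H}
+\gamma^2\frac{(H-1)(2H-1)}{12H}A^{-1}T[C]\Bigr\|
\le2K\Bigl(\frac{H\gamma^2}{N}+H^3\gamma^3\Bigr).
\]
\end{corollary}

The last two statements contain \cite[Theorem~4.2 and Corollary~4.3]{TP}. In all three, the prefactor of $A^{-1}T[C]$ has order $H\gamma^2$, and the remainder divided by $H\gamma^2$ is $O(1/N+H^2\gamma)$. The client-independent terms are therefore identified whenever $N\to\infty$ and $H^2\gamma\to0$, which allows $H$ to grow.

\section{Why higher moments can be avoided}
\label{sec:mechanism}

Two choices account for the short proof. This section explains them informally.

\subsection{The client average is perturbed gradient descent}

Let $z_n$ be the average local model after $n$ local steps, counted across rounds. Neither the controls nor the server step change this average directly, so
\[
z_{n+1}=z_n-\gamma g(z_n)-\gamma(e_n+\bar\eps_n).
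\]
Here $\bar\eps_n$ is fresh noise with covariance $C/N$, and $e_n$ is the average gradient minus the gradient at the average. For fixed $H$, the clients stay within $O(\gamma)$ of each other on every sample path, so $e_n=O(\gamma^2)$. All that distinguishes the two algorithms is contained in $e_n$. Since we advance by one local step at a time, $\bar\eps_n$ is independent of every other term on the right.

\subsection{Nonlinear reference dynamics close the argument}

Linearizing $g$ moves the quadratic term $g(z_n)-Az_n$ into the perturbation, which ties each moment of $z_n$ to higher ones. If $g$ is kept intact, the perturbation is only $e_n+\bar\eps_n$, whose size is already known. Telescoping then shows that $\E\psi(z_n)=\psi(0)+O(\gamma/N+\gamma^2)$ for every smooth $\psi$. The leading error term is itself the expectation of a smooth function of $z_n$, so the same estimate evaluates it. This second use supplies the cancellation otherwise obtained from the signed third moment.

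\section{Conclusion and future directions}

The bias expansions of Tang and Peng follow from a pathwise bound on client dispersion and a weak-error comparison with gradient descent. Two questions are left open.
\begin{itemize}
\item \textbf{Sharp local-step dependence:} The factor $H^3$ comes from bounding sums of noise vectors pathwise, and we do not claim that it is optimal.
\item \textbf{More general clients:} Unbounded noise or client-specific curvature would require a replacement for Lemma~\ref{lem:dispersion}.
\end{itemize}

\appendix
\section{Common estimates and the SCAFFOLD proof}
\label{app:scaf}

We treat both algorithms together, with $\kappa=1$ for \Scaf{} and $\kappa=0$ for \FedAvg{}.

\subsection{Notation and the averaged recursion}

Set
\[
\tau=\gamma H,\qquad s=\frac{\gamma}{N}+\tau^2,\qquad
\rho=1-\gamma\mu,\qquad G(y)=y-\gamma g(y).
\]
The target remainder is $O(\tau s)$. The constant $K$, which may change from line to line, and all implied constants depend only on $\mu,L,K_f,K_\eps$. By Equation~\eqref{eq:step}, $\gamma\le\tau\le\sqrt s=O(1)$. The map $G$ fixes the origin and is $\rho$-Lipschitz, because $0\preceq DG\preceq\rho I$. Its $k$th iterate is denoted by $G^k$.

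Fix an invariant law and run the chain in stationarity over rounds $t\in\Z$, with each round's noise independent of the past. For a family $(a_c)$ indexed by clients, write $\bar a=N^{-1}\sum_ca_c$ and $\tilde a_c=a_c-\bar a$. For $n=tH+h$ with $0\le h<H$, define
\[
z_n=\bar\theta_{t,h},\qquad
\bar\eps_n=\bar\eps_{t,h},\qquad
e_n=\frac1N\sum_cg(\theta_{t,c,h})-g(z_n).
\]
Thus $z_{tH}=x_t$. The controls sum to zero and $\bar\theta_{t,H}=\bar\theta_{t+1,0}$, so averaging Equation~\eqref{eq:local} gives, for every $n\in\Z$,
\begin{equation}
\label{eq:average}
z_{n+1}=G(z_n)-\gamma\eta_n,\qquad \eta_n=e_n+\bar\eps_n.
\end{equation}
The vector $\bar\eps_n$ is centered, has covariance $C/N$, and is independent of $(z_n,e_n)$.

\subsection{Client dispersion}

\begin{lemma}[Size and mean of the perturbation]
\label{lem:dispersion}
Almost surely, $z_n=O(1)$ and $e_n=O(\tau^2)$. For $n=tH+h$ with $0\le h<H$,
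\begin{equation}
\label{eq:mean-e}
\E e_n=\frac{\gamma^2}{2}\Bigl(1-\frac1N\Bigr)\Bigl(h+\frac{\kappa h^2}{H}\Bigr)T[C]
+O\bigl(\tau^3+\tau^2\,\E\|z_n\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
For identically distributed finite random variables $Y_t\ge0$, $t\in\Z$, and constants $0\le a<1$, $\ell\ge0$,
\begin{equation}
\label{eq:trap}
Y_t\le aY_{t-1}+(1-a)\ell\ \text{ for all }t
\quad\Longrightarrow\quad Y_0\le\ell\ \text{ almost surely}.
\end{equation}
Indeed, $Y_0\le a^tY_{-t}+\ell$, and $a^tY_{-t}\to0$ in probability as $t\to\infty$.

\emph{Almost-sure bounds.}
Let $u_{c,h}=g(\theta_{c,h})+\eps_{c,h}$. Subtracting client averages in Equation~\eqref{eq:local}, and then using the control update, gives
\begin{equation}
\label{eq:centered}
\tilde\theta_{c,h}=-\gamma\Bigl(h\xi_c+\sum_{j<h}\tilde u_{c,j}\Bigr),\qquad
\xi_c^+=-\frac{\kappa}{H}\sum_{j<H}\tilde u_{c,j}.
\end{equation}
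Let $U_t$ be the maximum of $\|\tilde u_{c,j}\|$ over all clients and steps of round $t$. In that round, $\|\tilde\theta_{c,h}\|\le\tau(U_{t-1}+U_t)$. Since $g$ is $L$-Lipschitz,
\[
\|\tilde u_{c,h}-\tilde\eps_{c,h}\|
\le L\max_{c'}\|\theta_{c,h}-\theta_{c',h}\|
\le2L\tau(U_{t-1}+U_t).
\]
As $2L\tau\le1/3$ and $\|\tilde\eps_{c,h}\|\le2K_\eps$, this gives $U_t\le\frac12U_{t-1}+3K_\eps$. Hence $U_t\le6K_\eps$ by Equation~\eqref{eq:trap}, and
\begin{equation}
\label{eq:close}
\tilde\theta_{c,h}=O(\tau),\qquad \tilde u_{c,h}=\tilde\eps_{c,h}+O(\tau).
\end{equation}
Expand $g$ about $z_n$. The linear terms cancel because $\sum_c\tilde\theta_{c,h}=0$, so
\begin{equation}
\label{eq:e-taylor}
e_n=\frac1{2N}\sum_cD^2g(z_n)[\tilde\theta_{c,h},\tilde\theta_{c,h}]+O(\tau^3).
\end{equation}
In particular, $e_n=O(\tau^2)$. Equation~\eqref{eq:average} now gives $\|z_{n+1}\|\le\rho\|z_n\|+(1-\rho)K$. Applying Equation~\eqref{eq:trap} with $Y_t=\|z_{n+tH}\|$ and $a=\rho^H$ yields $\|z_n\|\le K$.

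\emph{Mean.}
Substituting Equation~\eqref{eq:close} into Equation~\eqref{eq:centered} gives $\tilde\theta_{c,h}=w_{c,h}+O(\tau^2)$, where
\[
w_{c,h}=\gamma\Bigl(\frac{\kappa h}{H}\sum_{j<H}\tilde\eps^{\,-}_{c,j}-\sum_{j<h}\tilde\eps_{c,j}\Bigr)=O(\tau).
\]
For fixed $c$, the noise vectors in these sums are independent and centered, each with covariance $(1-1/N)C$. Therefore
\[
\E[w_{c,h}w_{c,h}^\top]=\gamma^2\Bigl(1-\frac1N\Bigr)\Bigl(h+\frac{\kappa h^2}{H}\Bigr)C.
\]
In Equation~\eqref{eq:e-taylor}, replacing $\tilde\theta_{c,h}$ by $w_{c,h}$ costs $O(\tau^3)$, and replacing $D^2g(z_n)$ by $T$ costs $O(\tau^2\|z_n\|)$. Taking expectations proves Equation~\eqref{eq:mean-e}.
\end{proof}

\subsection{Derivatives along gradient descent}

For a scalar- or vector-valued $C^p$ function $\psi$ on $\R^d$, write
\[
|\psi|_j=\sup_y\|D^j\psi(y)\|,\qquad
\|\psi\|_p=|\psi|_1+\dots+|\psi|_p.
\]
Statements involving $\|\psi\|_p$ concern $C^p$ functions for which it is finite. The function $\psi$ itself need not be bounded.

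\begin{lemma}[Summable derivatives]
\label{lem:derivatives}
For $1\le p\le4$, we have $\gamma\sum_{k\ge0}\|\psi\circ G^k\|_p=O(\|\psi\|_p)$.
\end{lemma}

\begin{proof}
We have $|G|_1\le\rho$ and $|G|_l\le\gamma K_f$ for $l=2,3,4$. By the chain rule, $D^j(\psi\circ G)$ equals $D^j\psi(G)[DG,\dots,DG]$ plus a bounded number of other terms. Each of these contains a derivative $D^i\psi$ with $1\le i<j$ and at least one factor $D^lG$ with $2\le l\le j$. Thus, for $j\le p$,
\[
|\psi\circ G|_j\le\rho|\psi|_j+K\gamma\sum_{1\le i<j}|\psi|_i.
\]
Apply this to $\psi\circ G^k$ and sum over $0\le k<m$. The finite sums $\sigma_j=\gamma\sum_{k=0}^m|\psi\circ G^k|_j$ satisfy $\sigma_j\le\gamma|\psi|_j+\rho\sigma_j+K\gamma\sum_{i<j}\sigma_i$, that is,
\[
\mu\sigma_j\le|\psi|_j+K\sum_{1\le i<j}\sigma_i.
\]
Induction on $j$ gives $\sigma_j=O(\|\psi\|_j)$, uniformly in $m$.
\end{proof}

\subsection{The telescoping identity}

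\begin{lemma}[Stationary expectations of smooth functions]
\label{lem:observables}
For every $n\in\Z$,
\begin{equation}
\label{eq:coarse}
\E\psi(z_n)=\psi(0)+O(s\|\psi\|_2),
\end{equation}
and $\E\|z_n\|=O(\sqrt s)$. If $D\psi(0)=0$, then
\begin{equation}
\label{eq:fine}
\E\psi(z_n)=\psi(0)+\frac{\gamma}{2N}D^2\psi(0)[S_C]+O(\tau s\|\psi\|_4).
\end{equation}
\end{lemma}

\begin{proof}
Define the one-step error $\Delta_n(\psi)=\E[\psi(z_{n+1})-\psi(G(z_n))]$. Then
\begin{equation}
\label{eq:telescope}
\E\psi(z_n)-\psi(0)=\sum_{k\ge0}\Delta_{n-k-1}(\psi\circ G^k),
\end{equation}
because the first $m$ terms sum to $\E\psi(z_n)-\E\psi(G^m(z_{n-m}))$, and $G^m(z_{n-m})=O(\rho^m)$ by Lemma~\ref{lem:dispersion}.

Given $(z_n,e_n)$, the vector $\eta_n$ in Equation~\eqref{eq:average} has mean $e_n$ and second moment $C/N+e_ne_n^\top$. Since $e_n=O(\tau^2)$ and $\eta_n=O(1)$,
\begin{equation}
\label{eq:eta}
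\gamma\,\E\|\eta_n\|^2=O(s),\qquad \gamma\,\E\|\eta_n\|^3=O(s).
\end{equation}

\emph{First use.}
A first-order Taylor expansion about $G(z_n)$ gives
\[
\Delta_n(\psi)=-\gamma\,\E[D\psi(G(z_n))e_n]+O(\gamma s|\psi|_2)=O(\gamma s\|\psi\|_2).
\]
Apply this to each $\psi\circ G^k$ in Equation~\eqref{eq:telescope}. Lemma~\ref{lem:derivatives} then gives Equation~\eqref{eq:coarse}. The choice $\psi(y)=(s+\|y\|^2)^{1/2}$ has $|\psi|_1\le1$ and $|\psi|_2\le s^{-1/2}$, so $\E\|z_n\|\le\E\psi(z_n)=O(\sqrt s)$.

\emph{Second use.}
Suppose $D\psi(0)=0$. Expanding one order further gives
\[
\Delta_n(\psi)=-\gamma\,\E[D\psi(G(z_n))e_n]
+\frac{\gamma^2}{2N}\E\bigl[D^2\psi(G(z_n))[C]\bigr]
+O(\gamma^2s\|\psi\|_3),
\]
where the error collects the $e_ne_n^\top$ term and, by Equation~\eqref{eq:eta}, the cubic remainder. Since $\|D\psi(G(z_n))\|\le|\psi|_2\|z_n\|$, the first term is $O(\gamma\tau^2\sqrt s\,|\psi|_2)$. For the second term, apply Equation~\eqref{eq:coarse} to $\chi(y)=D^2\psi(G(y))[C]$, which satisfies $\|\chi\|_2=O(\|\psi\|_4)$. Using $\gamma\le\tau\le\sqrt s$, we obtain
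\begin{equation}
\label{eq:one-step}
\Delta_n(\psi)=\frac{\gamma^2}{2N}D^2\psi(0)[C]+O(\gamma\tau s\|\psi\|_4).
\end{equation}
Let $P=DG(0)=I-\gamma A$. Each $\psi\circ G^k$ also has zero derivative at the origin, and $D^2(\psi\circ G^k)(0)[C]=D^2\psi(0)[P^kCP^k]$. Equations~\eqref{eq:telescope} and~\eqref{eq:one-step} and Lemma~\ref{lem:derivatives} therefore give
\[
\E\psi(z_n)-\psi(0)=\frac{\gamma}{2N}D^2\psi(0)\Bigl[\gamma\sum_{k\ge0}P^kCP^k\Bigr]+O(\tau s\|\psi\|_4).
\]
By Equation~\eqref{eq:lyapunov}, $\gamma C=S_C-PS_CP+\gamma^2AS_CA$, so
\[
\gamma\sum_{k\ge0}P^kCP^k=S_C+\gamma^2\sum_{k\ge0}P^kAS_CAP^k.
\]
The last term is positive semidefinite and has trace $O(\gamma)$, because $\tr(AS_CA)=\frac12\tr(AC)=O(1)$ and $\sum_k\rho^{2k}\le1/(\gamma\mu)$. Its contribution is $O(|\psi|_2\gamma^2/N)$. Since $\gamma^2/N\le\tau s$, Equation~\eqref{eq:fine} follows.
\end{proof}

\subsection{Coefficient assembly}

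\begin{proof}[Proof of Theorem~\ref{thm:scaf}]
Let $b=\E z_0$ be the bias. Equation~\eqref{eq:average}, together with Equation~\eqref{eq:coarse} for $\psi=g$, gives
\begin{equation}
\label{eq:increment}
\E z_{h+1}-\E z_h=-\gamma\,\E[g(z_h)+e_h]=O(\gamma s).
\end{equation}
Hence $\E z_h=b+O(\tau s)$ for $0\le h<H$. Equation~\eqref{eq:fine} for $\psi(y)=g(y)-Ay$ then yields
\[
\E g(z_h)=Ab+\frac{\gamma}{2N}T[S_C]+O(\tau s).
\]
In Equation~\eqref{eq:mean-e}, use $\E\|z_h\|=O(\sqrt s)$. Each of $H\gamma^2/N$, $\tau^3$, and $\tau^2\sqrt s$ is at most $\tau s$, so
\[
\E e_h=\frac{\gamma^2}{2}\Bigl(h+\frac{\kappa h^2}{H}\Bigr)T[C]+O(\tau s).
\]
Stationarity gives $\E z_H=\E z_0$, so $\sum_{h<H}\E[g(z_h)+e_h]=0$ by Equation~\eqref{eq:increment}. Add the last two displays, average over $0\le h<H$, and multiply by $A^{-1}$:
\begin{equation}
\label{eq:final}
b=-\frac{\gamma}{2N}A^{-1}T[S_C]
-\gamma^2\Bigl(\frac{H-1}{4}+\kappa\,\frac{(H-1)(2H-1)}{12H}\Bigr)A^{-1}T[C]
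+O(\tau s).
\end{equation}
Here $\tau s=H\gamma^2/N+H^3\gamma^3$. For $\kappa=1$, the factor in parentheses equals $(H-1)(5H-1)/(12H)$.
\end{proof}

\section{FedAvg proof and matched difference}
\label{app:fa}

\begin{proof}[Proof of Theorem~\ref{thm:fa} and Corollary~\ref{cor:difference}]
The theorem is Equation~\eqref{eq:final} with $\kappa=0$. Subtracting it from the case $\kappa=1$ gives the corollary.
\end{proof}

\begin{remark}[Other control gains]
\label{rem:gain}
The update studied in \cite{TP2} is $\xi_c^+=\xi_c+\lambda(\theta_{c,H}-x^+)/(\gamma H)$, with $0<\lambda\le1$. Only the proof of Lemma~\ref{lem:dispersion} is affected. The control identity becomes $\xi_c^+=(1-\lambda)\xi_c-(\lambda/H)\sum_{j<H}\tilde u_{c,j}$. With $\Xi_t=\max_c\|\xi_{t,c}\|$, the same Lipschitz estimate gives $U_t\le\frac12\Xi_t+3K_\eps$, and hence $\Xi_{t+1}\le(1-\lambda/2)\Xi_t+3\lambda K_\eps$. Equation~\eqref{eq:trap} yields $\Xi_t,U_t\le6K_\eps$, so Equation~\eqref{eq:close} still holds. Unrolling the control identity gives
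\[
\xi_{t,c}=-\frac{\lambda}{H}\sum_{i\ge0}(1-\lambda)^i\sum_{j<H}\tilde\eps_{t-1-i,c,j}+O(\tau).
\]
The main term is centered, bounded by $2K_\eps$, and independent of the noise of round $t$. Its covariance is $\frac{\lambda}{2-\lambda}(1-1/N)C/H$. Thus Equations~\eqref{eq:mean-e} and~\eqref{eq:final} hold with $\kappa=\lambda/(2-\lambda)$, uniformly in $\lambda$. This is the single-algorithm expansion in \cite[Proposition~5.2]{TP2}.
\end{remark}

\end{document}
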